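# Large Sparse Gaussian Time Series with Lag-One Autocorrelation Are Typically Unfaithful

Claude

*Autonomous unpublished manuscript*

## Abstract

Soundness results for time series causal discovery, including those for TS-BOSS, commonly assume faithfulness: every conditional independence of the process is a d-separation in its graph. For static linear Gaussian models this holds on every graph for almost all parameters. We consider stationary linear Gaussian time series in which every variable has one self-link, at lag one. We show that on a large sparse random graph, with probability tending to one, faithfulness fails for *all* parameters. The proof rests on a sufficient graphical condition, an asteroidal triple without short feedback, which is already met by a tree on six variables. With subsampling and a latent driver that has a lag-two self-link, the same cancellation can produce a false causal conclusion for almost all parameters, while the observed independences are exactly those of a faithful model. Without latent variables or subsampling, TS-BOSS with its backward phase remains consistent for almost all Gaussian parameters on every graph of known maximum lag.

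## 1. Introduction

Causal discovery algorithms read graphical structure from conditional independences, and faithfulness is the assumption that permits this. Its usual justification is a theorem: on any directed acyclic graph (DAG), the unfaithful linear Gaussian parameters have Lebesgue measure zero (Spirtes et al., 2000). The time series literature imposes the same assumption on the infinite time-unrolled graph (Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020; Gerhardus, 2024). Stationarity, however, repeats each coefficient at every time step. Stationary models therefore lie in a null set of the unrolled parameter space, where the theorem gives no information.

The issue is visible in the work of Castillo Mansilla and Ninad (2026), who extend best order score search (Andrews et al., 2023) to time series as TS-BOSS. Their theory assumes faithfulness for all finite sets of vertices. Their simulations draw sparse random linear Gaussian models with autocorrelated variables. We ask whether models of this kind satisfy the assumption, and what follows if they do not. All results below concern stable linear Gaussian models.

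1. **Typical graphs admit no faithful model.** Suppose every variable has one self-link, at lag one. We give a local condition on the graph that forces a violation of faithfulness for all parameters (Theorem 4). With probability tending to one, it holds for sparse random graphs, feedback allowed, and for random acyclic graphs up to edge density $1/2$ (Theorem 5). With mean in-degree $1.5$ and bounded positive lags, more than 38% of the variables asymptotically carry a violation.

2. **The cancellation can mislead without being detectable.** We exhibit a system of three variables, one of them latent, observed at every second time step. For almost all parameters its observed independences are exactly the d-separations of another graph. They then imply a causal relation that is false (Theorem 6).

3. **TS-BOSS survives.** Under full observation and a known maximum lag, it is consistent for almost all parameters on every graph, including the graphs on which faithfulness cannot hold (Theorem 7).

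Section 2 discusses related work and Section 3 fixes the setting. Section 4 explains the cancellation, Section 5 states the results, and Section 6 concludes. The proofs are in Appendix A.

## 2. Related work

Faithfulness is typical for static linear Gaussian models (Spirtes et al., 2000), for discrete models (Meek, 1995) and for broad further classes (Boeken et al., 2024). Near-violations can nevertheless occupy a large volume (Uhler et al., 2013). Equality constraints change the picture: Boege et al. (2024) found finite Gaussian DAG models with tied coefficients and variances that contain no faithful distribution. Theirs is the closest earlier result to ours.

For time series, Schamberg and Coleman (2019) and Aghamov et al. (2025) point out that the static argument does not cover repeated parameters. González-Pérez (2025, Theorem 4) gives an almost-sure faithfulness statement for Gaussian vector autoregressions. The examples below show that a statement of this kind needs a restriction on the graph.

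We claim no novelty for the bare existence of exceptional graphs. A scalar stationary Gaussian process is time reversible (see Weiss, 1975). Hence $Y_t=\alpha Y_{t-1}+\beta Y_{t-3}+\eta_t$ satisfies $Y_0\perp\!\!\!\perp Y_2\mid Y_1,Y_3$, despite the collider $Y_0\to Y_3\leftarrow Y_2$. Related correlation identities for lattice autoregressions go back to Besag (1972). These examples use several self-links of one variable. Our contribution is a different mechanism, which needs only lag-one autocorrelation and is present in typical graphs.

On the positive side, Reale et al. (2026) prove consistency of penalized likelihood for structural vector autoregressions under a sparsity condition. Our Theorem 7 concerns the greedy algorithm and follows by reduction to results of Spirtes et al. (2000) and Chickering (2002).

## 3. Faithfulness in Time Series Causal Discovery

### 3.1 Preliminaries and Problem Setup

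A time series has *components* $X^1,\dots,X^m$ and *vertices* $X^i_t$, $t\in\mathbb Z$. A *link* $(i,j,\ell)$ stands for all edges $X^i_{t-\ell}\to X^j_t$. A *ts-DAG* $\mathcal G$ is given by a set of links with lags $0\le \ell\le\tau$, where $\tau\ge1$, whose zero-lag links are acyclic. Its *summary graph* has an edge $i\to j$, $i\ne j$, whenever some link $(i,j,\ell)$ exists. Parents and children of components refer to the summary graph. For a set $S$ of components and a set $I$ of times, $S\times I$ denotes the corresponding set of vertices.

The linear Gaussian model on $\mathcal G$ is

$$
X^j_t:=\sum_{(i,j,\ell)}\lambda_{ij\ell}\,X^i_{t-\ell}+\eta^j_t,\qquad \eta^j_t\sim N(0,\omega_j)\ \text{independent}. \tag{1}
$$

Let $\Theta(\mathcal G)$ be the open set of parameters $\theta=(\lambda,\omega)$ for which all $\omega_j>0$ and the autoregression is stable. We always take the stationary solution. In it, each vertex is a linear function of the noises of its ancestors, and finite covariance matrices are nonsingular.

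A parameter is *faithful* if every conditional independence between finite sets of vertices, given a finite set, is a d-separation in $\mathcal G$. This is Assumption 2 of Castillo Mansilla and Ninad (2026). Some of our results use the following condition.

**Assumption 1 (Lag-one autocorrelation).** Every component has a self-link at lag one and no other self-link.

### 3.2 Accidental versus Forced Independences

**Definition 1 (Forced independence).** Let $a,b$ be distinct vertices outside a finite set $C$. The triple $(a,b,C)$ is a *forced independence* if $a$ and $b$ are d-connected given $C$, yet $a\perp\!\!\!\perp b\mid C$ for every $\theta\in\Theta(\mathcal G)$.

The covariances solve linear equations with coefficients polynomial in $\theta$. Thus $\operatorname{Cov}(a,b\mid C)$ is a rational function of $\theta$, and it vanishes either identically or only on a null set. There are countably many triples. Both d-separation and Gaussian independence of sets are determined by pairs.

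This gives a dichotomy. If $\mathcal G$ has no forced independence, almost every parameter is faithful. If it has one, no parameter is faithful. In the second case the partial correlation also vanishes for non-Gaussian noise of finite variance, since it depends only on second moments.

## 4. Constructing Forced Independences

### 4.1 Overview of the Mechanism

Consider

$$
Z_t=\psi Z_{t-1}+\eta^Z_t,\qquad Y_t=\phi Y_{t-1}+\alpha Z_t+\beta Z_{t-3}+\eta^Y_t .
$$

Condition on $Y_{-2}$ and on all $Z_t$ with $-4\le t\le6$, except $Z_0$ and $Z_2$. Then $Z_0$ and $Z_2$ are independent, and by stationarity they have equal variance. Put $\rho=\phi^2$ and $E_1=\alpha Z_0+\phi\eta^Y_{-1}+\eta^Y_0$, and let $E_2$ be the same expression two steps later. Up to conditioned terms,

$$
Y_0=E_1,\qquad Y_2=\rho E_1+E_2,\qquad Y_6=\rho^2Y_2+\beta\phi\,(\rho Z_0+Z_2)+\text{later noise}.
$$

Given also $Y_2$, the remaining randomness of $Y_0$ is a multiple of $E_1-\rho E_2$. This is uncorrelated with $\rho Z_0+Z_2$. So $Y_0$ and $Y_6$ are conditionally independent for all parameters, although $Y_0\leftarrow Z_0\to Y_3\to\cdots\to Y_6$ is open.

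The example uses two widely spaced lags of one summary edge. In general, a suitable conditioning set can carve such a delayed route, together with an independent translate of it, out of the surrounding graph.

### 4.2 The Two-Copy Construction

Let $S$ be a set of components, let $Y\in S$, and put $A=S\setminus\{Y\}$. Throughout, **$Y$ has no child in $A$**. An *$A$-family* is a vertex of $A\times\mathbb Z$ together with its parents in $A\times\mathbb Z$.

**Definition 2 (Closed set).** The set $S$ is *$L$-closed* if every directed path of $\mathcal G$ that leaves $S\times\mathbb Z$ and returns to it spans more than $L$ time steps.

**Lemma 3 (Two-copy lemma).** *Let Assumption 1 hold. Fix integers $t_0$ and $k\ge1$, and put $t_j=t_0+jk$, $I_j=(t_{j-1},t_j]$ and $V=S\times(t_0,t_4]$. Suppose that $S$ is $4k$-closed. Let $R\subset A\times\mathbb Z$, let $R'$ be its translate $k$ steps later, and suppose that:*

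- *(a) the set $R\cup R'$ and its children in $A\times\mathbb Z$ lie in $V$;*
- *(b) $R$ is connected, where two vertices are joined if they share an $A$-family;*
- *(c) no $A$-family meets both $R$ and $R'$;*
- *(d) all children of $R$ in the component $Y$ have times in $I_1\cup I_3$, and both intervals contain such a time.*

*Let $C$ consist of the parents of $V$ outside $V$, the vertex $Y_{t_2}$, and all vertices of $A\times(t_0,t_4]$ outside $R\cup R'$. Then $(Y_{t_1},Y_{t_4},C)$ is a forced independence.*

The example above is the case $R=\{Z_0\}$, $k=2$, $t_0=-2$.

## 5. Theoretical Results

We first give a condition on the summary graph under which a set $R$ exists. Let $M(S,Y)$ be the undirected graph on $S$ in which two components are adjacent if one is a parent of the other, or if they have a common child in $A$. Write $N[v]$ for $v$ together with its neighbours in this graph. Three components form an *asteroidal triple* if every two of them are joined by a path that avoids $N[\cdot]$ of the third (Lekkerkerker and Boland, 1962).

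**Theorem 4 (Asteroidal criterion).** *Let Assumption 1 hold, and let $Y\in S$ have no child in $S\setminus\{Y\}$. Suppose that $Y$ belongs to an asteroidal triple of $M(S,Y)$ and that $S$ is $24|S|\tau$-closed. Then there is a forced independence between two vertices of the component $Y$. In particular, no parameter in $\Theta(\mathcal G)$ is faithful.*

The criterion does not otherwise depend on the lags of the cross-links. Here are two examples.

**A tree.** Let $\mathcal T$ be the summary graph

$$
U\to P\to Z\leftarrow Q\leftarrow W,\qquad Z\to Y .
$$

The paths $Y,Z,P,U$ and $U,P,Q,W$ and $W,Q,Z,Y$ show that $(Y,U,W)$ is asteroidal. If all cross-links are contemporaneous, Lemma 3 applies directly with $k=6$, $t_0=-6$ and

$$
R=\{Z_0,P_0,U_0,\dots,U_4,P_4,Q_4,W_4,\dots,W_8,Q_8,Z_8\}.
$$

**A grid.** Let every cell of a rectangular grid drive its northern and eastern neighbours. No directed path returns to a $3\times3$ block after leaving it. Take $Y$ to be the north-east corner of such a block. With the north-west and south-east corners it forms an asteroidal triple, using paths along the boundary. So under Assumption 1, no grid of size at least $3\times3$ admits a faithful model.

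We next consider random summary graphs on $m$ components, with $d>0$ fixed.

- **Model F (feedback allowed).** Each ordered pair is an edge independently with probability $d/m$.
- **Model A (acyclic).** Each edge $i\to j$ with $i<j$ is present independently with probability $p$. Here either $p=d/m$, or $p\le1/2$ and $pm\to\infty$.

**Theorem 5 (Typical graphs admit no faithful model).** *The following hold with probability tending to one as $m\to\infty$.*

*(i) In Models F and A, every ts-DAG that has the sampled summary graph and satisfies Assumption 1 has a forced independence.*

*(ii) Fix $\tau$ and $\varepsilon>0$. In Model F, every such ts-DAG with all lags in $\{1,\dots,\tau\}$ has at least $(c(d)-\varepsilon)m$ components with a forced independence between two of their own vertices, where*

$$
c(d)=1-\exp\!\big(-d\,[\,1-(1+\mu)e^{-\mu}\,]\big),\qquad \mu=d(1-e^{-d}).
$$

One has $c(1.5)>0.38$, $c(3)>0.90$, and $c(d)\to1$ as $d\to\infty$.

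The conditioning sets in these results are large. With unobserved variables, the same cancellation can occur with two conditioning variables and change a causal conclusion. Let $\mathcal G_1$ be the ts-DAG of

$$
H_t=\psi H_{t-2}+\eta^H_t,\qquad Y_t=\phi Y_{t-1}+\alpha H_{t-1}+\eta^Y_t,\qquad Z_t=\gamma Y_{t-3}+\eta^Z_t. \tag{2}
$$

Let $\mathcal G_2$ have components $H^1,H^2,Y,Z$ and edges

$$
H^1_{t-2}\to H^1_t\to Y_t,\qquad H^2_{t-2}\to H^2_t\to Z_t,\qquad Y_{t-2}\to Y_t,\qquad Y_{t-2}\to Z_t\leftarrow Y_{t-4}.
$$

Assumption 1 is not imposed here. Only $O=\{Y_t,Z_t: t\text{ even}\}$ is observed, which is the regular subsampling setting of Gerhardus (2024).

**Theorem 6 (An undetectable false cause).**

*(i) For every $\theta\in\Theta(\mathcal G_1)$, the law of $O$ equals its law under some parameter in $\Theta(\mathcal G_2)$.*

*(ii) For almost every $\theta\in\Theta(\mathcal G_1)$, the conditional independences among finite subsets of $O$ are exactly their d-separations in $\mathcal G_2$.*

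*(iii) Let $t$ be even. In every ts-DAG with these d-separations on $O$, whatever its latent components, $Y_{t-2}$ is an ancestor of $Z_t$. In the true graph $\mathcal G_1$ it is not.*

A method that reports the ancestral relations identified under faithfulness therefore makes a false claim for almost all parameters of (2). No consistency check on the independences can reveal this, because they are those of a faithful model.

Finally, we return to fully observed processes. A *candidate* is a ts-DAG with lags at most $\tau$. Two candidates are *equivalent* if they have the same skeleton and v-structures. The output of TS-BOSS represents an equivalence class.

Given $T$ windows, TS-BOSS scores a candidate by the Gaussian log-likelihood of the slice at time $t$ given the preceding $\tau$ slices. It subtracts $\kappa\log T$ per link, for a fixed $\kappa>0$. The first phase selects parents by grow–shrink along a permutation that places lagged vertices first. The second phase, TS-BES, deletes a link from some member of the current class as long as this raises the score.

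**Theorem 7 (What remains generic).** *Let $\mathcal G$ be any ts-DAG with lags at most a known $\tau$, and let all components be observed at all times. For almost every $\theta\in\Theta(\mathcal G)$:*

*(i) TS-BOSS with TS-BES returns the class of $\mathcal G$ with probability tending to one as $T\to\infty$, for both i.i.d. and sliding windows.*

*(ii) Under Assumption 1, adjacency- and orientation-faithfulness (Ramsey et al., 2006) hold. That is, adjacent vertices are dependent given every finite set. The endpoints of an unshielded triple are dependent given every finite set that contains the middle vertex if it is a collider, or omits it if it is not.*

## 6. Conclusion and Outlook

For Gaussian time series with lag-one autocorrelation, faithfulness to the whole ts-DAG cannot be defended as a generic property. On typical large sparse graphs it excludes every parameter, so theorems that assume it say nothing about these models. For TS-BOSS the conclusion can be recovered, because its correctness depends only on the transition kernel, where each parameter appears once. With latent variables and subsampling, Theorem 6 shows that the conclusions drawn under faithfulness can themselves fail for almost all parameters.

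Our criterion is sufficient but not necessary, as the two-variable example shows, and we do not characterize the graphs that admit faithful models. The criterion does not cover dense graphs with short feedback loops, or systems in which every component has several self-links. We also do not know whether an undetectable false conclusion can occur without subsampling.

## References

- R. Aghamov et al. Temporal properties of conditional independence in dynamic Bayesian networks. arXiv:2511.10266, 2025.
- B. Andrews, J. Ramsey, R. Sanchez-Romero, J. Camchong and E. Kummerfeld. Fast scalable and accurate discovery of DAGs using the best order score search and grow-shrink trees. *NeurIPS*, 2023.
- J. Besag. On the correlation structure of some two-dimensional stationary processes. *Biometrika* 59, 1972.
- T. Boege, K. Kubjas, P. Misra and L. Solus. Colored Gaussian DAG models. arXiv:2404.04024, 2024.
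- P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.
- I. G. Castillo Mansilla and U. Ninad. Learning causal structure of time series using best order score search. arXiv:2603.05370, 2026.
- D. M. Chickering. Optimal structure identification with greedy search. *JMLR* 3, 2002.
- T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.
- P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 1960.
- A. Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. *Ann. Statist.* 52, 2024.
- A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*, 2020.
- I. González-Pérez. Causality for VARMA processes with instantaneous effects: the global Markov property, faithfulness and instrumental variables. arXiv:2501.13037, 2025.
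- R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.
- C. G. Lekkerkerker and J. C. Boland. Representation of a finite graph by a set of intervals on the real line. *Fund. Math.* 51, 1962.
- D. Malinsky and P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. *KDD Workshop on Causal Discovery*, 2018.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- J. Ramsey, P. Spirtes and J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.
- M. Reale, A. Lin, G. Tunnicliffe Wilson, C. Price and B. Robertson. Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability. arXiv:2611.40799, 2026.
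- G. Schamberg and T. P. Coleman. On the bias of directed information estimators. arXiv:1902.00580, 2019.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.
- C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.
- G. Weiss. Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 1975.

## Appendix A. Proofs

We use three published results on finite DAGs. Write $G\le H$ if every d-separation of $H$ holds in $G$.

- **Moralization** (Lauritzen et al., 1990). Vertices $a,b$ are d-connected given $C$ if and only if a path avoiding $C$ joins them in the moral graph of the ancestors of $\{a,b\}\cup C$.
- **Static genericity** (Spirtes et al., 2000, Theorem 3.2). With a free coefficient on each edge and a free noise variance at each vertex, almost every linear Gaussian model is faithful.
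- **Chickering's theorem** (Chickering, 2002, Theorem 4). If $G\le H$, a sequence of covered edge reversals and edge additions leads from $G$ to $H$ through DAGs. Covered reversals preserve the Markov equivalence class, which is determined by the skeleton and the v-structures.

### Lemma 3 (Two-copy lemma)

**Proof.** Let $D_0$ be the set of parents of $V$ outside $V$, and let $D=(A\times(t_0,t_4])\setminus(R\cup R')$. Then $C=D_0\cup D\cup\{Y_{t_2}\}$.

*Step 1: reduction to $V$.* No vertex of $D_0$ descends from $V$. Such a vertex would have its time in $(t_0,t_4]$ and so lie outside $S\times\mathbb Z$. It would then lie on a returning path that spans fewer than $4k$ steps.

Hence $X_{D_0}$ is independent of the noises in $V$. Solving (1) on $V$ gives $X_V=\tilde X_V+(\text{a linear function of }X_{D_0})$, where $\tilde X_V$ solves the same equations with $X_{D_0}=0$. So covariances given $D_0$ and a subset of $V$ may be computed in this finite model. We work in it from now on. In particular $Y_{t_0}=0$.

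*Step 2: two independent copies.* Since $Y$ has no child in $A$, the vertices of $A\times(t_0,t_4]$ form a Gaussian DAG model independent of the noises $\eta^Y$. Its density has one factor for each vertex, and that factor involves only the vertex's $A$-family.

By (c), $R$ and $R'$ are disjoint and no factor involves both. By (a), translation by $k$ maps the factors that involve $R$ bijectively to those that involve $R'$. It preserves their coefficients and variances. Given $X_D$, the precision matrix of $(X_R,X_{R'})$ is therefore block diagonal with two equal blocks.

Let $\phi$ be the self-coefficient of $Y$, put $\rho=\phi^k$, and define

$$
E_j=Y_{t_j}-\rho Y_{t_{j-1}}=\sum_{t\in I_j}\phi^{\,t_j-t}\,(Y_t-\phi Y_{t-1}),\qquad j=1,\dots,4 .
$$

Condition on $X_D$. Up to a constant, $Y_t-\phi Y_{t-1}$ is $\eta^Y_t$ plus the contribution of the parents of $Y_t$ in $R\cup R'$. By (d), and again up to constants, $(E_1,E_3)$ is a linear function of $X_R$ and $(\eta^Y_t)_{t\in I_1\cup I_3}$. The pair $(E_2,E_4)$ is the same function of $X_{R'}$ and $(\eta^Y_t)_{t\in I_2\cup I_4}$. So the two pairs are independent and have the same covariance matrix.

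*Step 3: cancellation.* Still given $X_D$, for $j\in\{1,3\}$ we obtain

$$
\operatorname{Cov}(E_1-\rho E_2,\ \rho E_j+E_{j+1})=\rho\operatorname{Cov}(E_1,E_j)-\rho\operatorname{Cov}(E_2,E_{j+1})=0 .
$$

Moreover,

$$
Y_{t_2}=\rho E_1+E_2,\qquad Y_{t_4}=\rho^2Y_{t_2}+\rho E_3+E_4,\qquad (1+\rho^2)Y_{t_1}=\rho Y_{t_2}+(E_1-\rho E_2).
$$

By the first two identities, $E_1-\rho E_2$ is independent of $(Y_{t_2},Y_{t_4})$. The third then gives $Y_{t_1}\perp\!\!\!\perp Y_{t_4}\mid C$.

*Step 4: d-connection.* By (a) and the self-links, $A\times\{t_4\}\subset D$. So every vertex of $V$ is an ancestor of $D\cup\{Y_{t_4}\}$ in the graph induced on $V$. In the moral graph of this induced graph, $R$ is connected by (a) and (b).

By (d), $R$ is adjacent to some $Y_t$ with $t\in I_1$, and self-links join this vertex to $Y_{t_1}$. Likewise $R$ is adjacent to some $Y_t$ with $t\in I_3$, which is joined to $Y_{t_4}$. These paths avoid $D\cup\{Y_{t_2}\}$. By moralization, the induced graph has a path between $Y_{t_1}$ and $Y_{t_4}$ that is active given $D\cup\{Y_{t_2}\}$. As $D_0\cap V=\emptyset$, the path is active in $\mathcal G$ given $C$. ∎

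### Theorem 4 (Asteroidal criterion)

**Proof.** Let $(Y,U,W)$ be asteroidal. Choose simple paths in $M(S,Y)$:

- $\pi_1$ from $Y$ to $U$, avoiding $N[W]$;
- $\pi_2$ from $U$ to $W$, avoiding $N[Y]$;
- $\pi_3$ from $W$ to $Y$, avoiding $N[U]$.

Remove $Y$ from $\pi_1$ and $\pi_3$. All three paths now lie in $A$, and each of $\pi_1,\pi_3$ has a parent of $Y$ as an endpoint.

Let $i,j\in A$ be adjacent in $M(S,Y)$. For every $t$ there is a time $t'$ with $|t-t'|\le\tau$ such that $X^i_t$ and $X^j_{t'}$ share an $A$-family. So each path lifts to a connected set of vertices, starting from any chosen time at one endpoint. The lift stays within $B=(|S|-2)\tau$ steps of that time.

Put $n=|S|\tau=B+2\tau$, $k=6n$ and $t_0=-5n$. Then $(t_1,t_2,t_3,t_4)=(n,7n,13n,19n)$, and $S$ is $4k$-closed. Let $R$ be the union of five pieces:

- $R_1$, a lift of $\pi_1$ that ends at $U_0$;
- $R_U=\{U_t:0\le t\le4n\}$;
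- $R_2$, a lift of $\pi_2$ that starts at $U_{4n}$ and ends at some $W_{t^*}$;
- $R_W=\{W_t:t^*\le t\le8n\}$;
- $R_3$, a lift of $\pi_3$ that starts at $W_{8n}$.

Primes denote translates by $k$. We check the conditions of Lemma 3.

Condition (b) holds by construction. The set $R\cup R'$ and its children have times in $[-B,14n+B+\tau]$, which gives (a).

For (d), the components on $\pi_2$, including $U$ and $W$, are not parents of $Y$. So only $R_1$ and $R_3$ have children in $Y$, and both do. These children have times in $[-B,B+\tau]\subset I_1$ and $[8n-B,8n+B+\tau]\subset I_3$, respectively.

For (c), suppose that $x\in R$ and $y\in R'$ lie in one $A$-family. Then their times differ by at most $\tau$, and their components are equal or adjacent in $M(S,Y)$. All times in $R'$ are at least $6n-B$, so $x$ is later than $5n$ and $x\in R_W\cup R_3$. All times in $R$ are at most $8n+B$, so $y$ is earlier than $9n$ and $y\in R_1'\cup R_U'$. Three cases remain.

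- If $x\in R_W$, the component of $y$ lies on $\pi_1$, which avoids $N[W]$.
- If $x\in R_3$ and $y\in R_U'$, the component of $x$ lies on $\pi_3$, which avoids $N[U]$.
- If $x\in R_3$ and $y\in R_1'$, their times differ by at least $2n-2B>\tau$.

Each case is a contradiction, so Lemma 3 applies. ∎

### Theorem 5 (Typical graphs admit no faithful model)

**Proof.** (i) By Theorem 4, it suffices to find an induced copy of $\mathcal T$ to which no directed path of the summary graph returns after leaving it.

First consider Model F, or Model A with $p=d/m$. The underlying undirected graph is an Erdős–Rényi graph whose mean degree tends to a positive constant. With probability tending to one, it has linearly many connected components isomorphic to any fixed tree (Erdős and Rényi, 1960).

In Model F, the edges are oriented independently. In Model A, the orientation can be generated by an independent uniform ordering of the vertices. In both cases, each connected component of the right shape is a copy of $\mathcal T$ with probability bounded below, independently of the others. So an isolated copy exists with probability tending to one.

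Now consider Model A with $p\le1/2$ and $pm\to\infty$. Put $b=\lceil1/p\rceil\le 3/(2p)$. Take $\lfloor m/(6b)\rfloor$ disjoint blocks of $6b$ consecutive indices. A directed path between two members of a block stays in the block. So it suffices to find a copy of $\mathcal T$ that is isolated within its block.

Split a block into six consecutive groups of size $b$, and fix $Y$ in the last. Choose $U,W,P,Q,Z$ from the first five groups, in this order. Each of the $b^5$ choices is a copy isolated within the block with probability at least $p^5(1-p)^{36b}$. These events are disjoint because they share $Y$. Their union has probability at least

$$
(bp)^5(1-p)^{36b}\ge 4^{-54}.
$$

The blocks are independent and their number tends to infinity, which proves (i).

(ii) Put $L=144\tau$. Call a component $Y$ *good* if both of the following hold:

- its undirected ball of radius $L+3$ induces a tree with no two-way edges;
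- it has a parent with two parents, each of which has a parent.

A good $Y$ is the sink of an induced copy $S$ of $\mathcal T$. Since all lags are positive, a directed path that spans at most $L$ steps has at most $L$ edges. If it starts in $S\times\mathbb Z$, its projection to the summary graph stays in the ball. Having left the subtree $S$, it could return only along the same edge in the opposite direction, which is impossible. So $S$ is $L$-closed and Theorem 4 applies to $Y$.

In a sparse Erdős–Rényi graph, the empirical distribution of balls of fixed radius converges in probability to that of the Poisson branching tree (van der Hofstad, 2024, Chapter 2). With the independent orientations of Model F, each newly reached vertex has independent $\mathrm{Poisson}(d)$ numbers of new parents and new children.

In this tree, the number of parents of a vertex that themselves have a parent is $\mathrm{Poisson}(\mu)$. It is at least two with probability $1-(1+\mu)e^{-\mu}$. The root has a parent of this kind with probability $c(d)$. So the fraction of good components converges in probability to $c(d)$. ∎

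### Theorem 6 (An undetectable false cause)

**Proof.** (i) Put $\epsilon_t=Y_t-\phi Y_{t-1}=\alpha H_{t-1}+\eta^Y_t$. Its even and odd subsequences are independent. Each has autocovariance

$$
r(j)=\omega_Y\mathbf 1\{j=0\}+h\psi^{|j|},\qquad h=\frac{\alpha^2\omega_H}{1-\psi^2}.
$$

For even $t$, define $F_t=\phi\epsilon_{t-1}+\epsilon_t$ and $F'_t=\epsilon_{t-1}-\phi\epsilon_t$. Their cross-covariances are $\phi r(j)-\phi r(j)=0$. So $F$ and $F'$ are independent processes, each with autocovariance $(1+\phi^2)r$.

Substitution gives $(1+\phi^2)Y_{t-1}=\phi(Y_{t-2}+Y_t)+F'_t$. With $g=\gamma\phi/(1+\phi^2)$, we obtain for even $t$

$$
Y_t=\phi^2Y_{t-2}+F_t,\qquad Z_t=g\,(Y_{t-2}+Y_{t-4})+N_t,\qquad N_t=\frac{\gamma F'_{t-2}}{1+\phi^2}+\eta^Z_t. \tag{3}
$$

The processes $F$ and $N$ are independent. On the even times, each has the law of a first-order autoregression plus independent white noise. Thus (3) is a model on $\mathcal G_2$.

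(ii) All times are now even. Split a finite set $C\subset O$ into $C_Y$ and $C_Z$ by component. Call $Z_q$ *covered* if $Y_{q-2},Y_{q-4}\in C$.

In $\mathcal G_2$, two $Y$-vertices are always d-connected through $H^1$, and two $Z$-vertices through $H^2$. We claim that $Y_s$ and $Z_t$ are d-separated exactly when every vertex of $C_Z\cup\{Z_t\}$ is covered.

An active path between them must use an edge $Y_p\to Z_q$. On it, $Y_p\notin C$, and the childless vertex $Z_q$ is either $Z_t$ or a collider in $C$. So $Z_q$ is not covered. Conversely, such an edge extends to an active path, through $H^1$ if $p\ne s$ and through $H^2$ if $q\neq t$. This proves the claim. In the separated case, independence follows from (3), because $N$ is independent of all observed $Y$-vertices.

It remains to show that in each d-connected case the conditional covariance does not vanish identically on $\Theta(\mathcal G_1)$. Set $\omega_Y=\gamma=h=1$ and let $\psi\uparrow1$. The covariances converge to those obtained from $r(j)=\mathbf 1\{j=0\}+1$. The limiting matrices are smooth in $\phi$. They are nonsingular, since they dominate the matrices generated by $\eta^Y$ and $\eta^Z$ alone. So it suffices to prove non-vanishing in this limit.

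At $\phi=0$, the observed $Y$-vertices are independent of the observed $Z$-vertices. Their covariance matrices are $I+J$ and $\sigma I+J$, where $J$ is the all-ones matrix and $\sigma=1+\omega_Z$. The conditional covariances within the two groups are $1/(1+|C_Y|)$ and $\sigma/(\sigma+|C_Z|)$. Both are positive.

For a mixed pair, write $\operatorname{Cov}(Y_s,Z_t\mid C)=u^\top\Sigma v$, where $u$ and $v$ are the coefficient vectors of the two residuals given $C$. The derivatives of $u$ and $v$ in $\phi$ are supported on $C$, where $\Sigma u$ and $\Sigma v$ vanish. So the derivative of the conditional covariance is $u^\top\Sigma'v$.

At $\phi=0$, the vector $u$ is supported on $Y$-vertices. The vector $v$ equals $1$ at $Z_t$ and $-1/(\sigma+|C_Z|)$ on $C_Z$, and is zero elsewhere. By (3),

$$
\operatorname{Cov}(Y_p,Z_q)=g\operatorname{Cov}(Y_p,Y_{q-2}+Y_{q-4}),
$$

with $g(0)=0$ and $g'(0)=1$. The derivative at $\phi=0$ is therefore

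$$
w_t-\frac1{\sigma+|C_Z|}\sum_{Z_q\in C_Z}w_q,\qquad w_q=\operatorname{Cov}(Y_s,\,Y_{q-2}+Y_{q-4}\mid C_Y)\big|_{\phi=0}.
$$

Each $w_q$ is nonnegative, does not depend on $\sigma$, and is zero exactly when $Z_q$ is covered. So the derivative vanishes for all $\sigma>1$ only in the d-separated case. Rationality and countability, as in Section 3.2, give (ii).

(iii) We use the standard argument for minimal separations (Claassen and Heskes, 2011). By the description above, $Y_{t-6}$ and $Z_t$ are d-separated given $\{Y_{t-4},Y_{t-2}\}$ and d-connected given $\{Y_{t-4}\}$.

In any ts-DAG with these two properties, take a path that is active given $\{Y_{t-4}\}$. Adding $Y_{t-2}$ blocks it, so $Y_{t-2}$ lies on it. Every vertex of an active path is an ancestor of an endpoint or of the conditioning set. Time order excludes $Y_{t-6}$ and $Y_{t-4}$, so $Y_{t-2}$ is an ancestor of $Z_t$. In $\mathcal G_1$, every proper ancestor of $Z_t$ has time at most $t-3$. ∎

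### Theorem 7 (What remains generic)

**Proof.** (i) Call a candidate $\mathcal H$ *Markov* if the conditional density of the slice at time $t$, given the lagged slices, factorizes according to the parent sets of $\mathcal H$.

*A static model with free parameters.* Form a finite DAG $\mathcal H^+$ on the window by keeping only the edges into the slice at time $t$, and giving each lagged vertex two new private parents.

Every DAG Markov equivalent to $\mathcal H^+$ has the form $\mathcal K^+$ for a candidate $\mathcal K$. Indeed, the new edges lie in v-structures, and reversing an edge out of a lagged vertex would create a new v-structure.

Moreover, $\mathcal H$ and $\mathcal K$ are equivalent exactly when $\mathcal H^+$ and $\mathcal K^+$ are. To see this, suppose the skeletons agree. Colliders between two lagged parents then agree automatically. For any other pair of parents, adjacency is unchanged by the construction.

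Define a Gaussian model $\mathbb Q$ on $\mathcal G^+$, using $\theta$ for the slice at time $t$ and free auxiliary parameters elsewhere. Each parameter now occurs exactly once. By static genericity and Fubini's theorem, for almost every $\theta$ the auxiliary parameters can be chosen so that $\mathbb Q$ is faithful to $\mathcal G^+$. Fix such a choice. The conditional density of the last slice under $\mathbb Q$ is the true transition density. Hence

$$
\mathcal H\text{ is Markov}\iff \mathbb Q\text{ factorizes over }\mathcal H^+\iff \mathcal G^+\le\mathcal H^+. \tag{4}
$$

*The search.* In both sampling schemes, the sample covariances have error $O_p(T^{-1/2})$. For sliding windows this follows from the geometric decay of the Gaussian autocovariances.

Adding a parent changes the score by $-\frac T2\log(1-\hat r^2)-\kappa\log T$, where $\hat r$ is the sample partial correlation. There are finitely many such comparisons. With probability tending to one, each change is positive if the population partial correlation is nonzero, and negative otherwise. We work on this event.

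When the grow step ends, a vertex is uncorrelated with each remaining predecessor given its selected parents. By Gaussianity it is jointly independent of them. The shrink step preserves this property. So the first phase returns a Markov candidate. By (4), all equivalent candidates are Markov. An accepted deletion removes a parent on which the corresponding factor does not depend, so TS-BES stays among Markov candidates.

Suppose that $\mathcal H$ is Markov but not equivalent to $\mathcal G$. By (4), Chickering's theorem gives a sequence from $\mathcal G^+$ to $\mathcal H^+$, and this sequence contains an edge addition. The last addition, of an edge $e$, produces a graph $\mathcal K^+$ with $\mathcal K$ equivalent to $\mathcal H$. The edge $e$ is not auxiliary, since all auxiliary adjacencies are already present in $\mathcal G^+$.

We have $\mathcal G^+\le(\mathcal K-e)^+$, so $\mathcal K-e$ is Markov, and deleting $e$ raises the score. Thus TS-BES cannot stop at $\mathcal H$. Each step removes a link, so the search ends at the class of $\mathcal G$.

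(ii) Set all $\omega_j=1$ and expand around $\lambda=0$:

$$
\operatorname{Cov}(a,b\mid C)=\Sigma_{ab}-\Sigma_{aC}\Sigma_{CC}^{-1}\Sigma_{Cb}.
$$

If $a$ and $b$ are adjacent, the linear term is the coefficient of their edge, so the function is not identically zero.

If they are not adjacent, the quadratic term is a sum over two-edge paths from $a$ to $b$. A path with links $e,f$ contributes $+\lambda_e\lambda_f$ if its middle vertex is a non-collider outside $C$. It contributes $-\lambda_e\lambda_f$ if the middle vertex is a collider in $C$, and zero otherwise. So it suffices to show that a collider path and a non-collider path cannot use the same pair of links.

Let the collider path use $e$ out of $a$ and $f$ out of $b$. Both links point into one component $j$, and $e\ne f$ because $a\ne b$.

A fork that uses $e$ and $f$ puts both $a$ and $b$ in component $j$. Then $e$ and $f$ are distinct self-links of $j$, contrary to Assumption 1.

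A chain that uses $e$ and $f$, say from $a$ to $b$, puts its middle vertex and $b$ in component $j$. Then $f$ is the self-link of $j$, and the chain uses $e$ followed by $f$. If $\ell$ is the lag of $e$, the time from $a$ to $b$ equals $\ell+1$ along the chain and $\ell-1$ along the collider path. This is a contradiction.

Each of the countably many conditional covariances in (ii) is therefore a nonzero rational function, and almost every $\theta$ avoids all their zeros. ∎
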